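# Tight Round Complexity of Federated Normalized Descent-Ascent under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fed-NSGDA-M and FedMuon-DA (Zhang and Gao, 2025) solve federated nonconvex–PL minimax problems when the gradient noise has only a finite $s$-th moment, $s\in(1,2]$. We determine how far tuning can improve their guarantees. With $N\ge3$ clients, $p$ local steps and the best choice of its six hyperparameters, Fed-NSGDA-M reaches accuracy $\epsilon$ in
$$\tilde\Theta\left(\frac{\kappa^2L\Delta}{\epsilon^2}\left[1+\frac{\kappa\sigma}{\epsilon}+\frac1{Np}\Big(\frac{\kappa\sigma}{\epsilon}\Big)^{\frac s{s-1}}\right]\right)$$
rounds in the worst case. The middle term is the cost of normalizing before averaging. No number of clients or local steps reduces it, so the linear speedup stops at $Np\asymp(\kappa\sigma/\epsilon)^{1/(s-1)}$. For FedMuon-DA with a dual matrix of $r$ columns, the lower bound is larger by a factor $\sqrt r$.

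## 1 Introduction

This paper concerns the federated minimax problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)=\frac1N\sum_{n=1}^Nf^{(n)}(x,y),\qquad f^{(n)}(x,y)=\mathbb E f^{(n)}(x,y;\xi).$$
The function $f$ is nonconvex in $x$ and satisfies the Polyak–Łojasiewicz (PL) condition in $y$, with condition number $\kappa$. The clients may be arbitrarily heterogeneous, and the gradient noise may have infinite variance.

Zhang and Gao (2025) gave the first algorithms for this setting. Each client corrects its momentum with control variates, normalizes or orthogonalizes it, and takes $p$ local steps. The server averages the results. After $T$ rounds the stated rate is $O(\kappa/(TNp)^{(s-1)/(2s)})$, and the stated communication complexity is $O((\kappa/\epsilon)^{3s/(2(s-1))})$.

These bounds come from one choice of hyperparameters and one analysis. Longer local steps or a different momentum might do much better. Known oracle lower bounds leave room for this, since they have smaller powers of $\kappa$ and their noise terms vanish as $Np$ grows. We therefore ask: **What is the best rate that any tuning of Fed-NSGDA-M can guarantee, and how long does its linear speedup last?**

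Zhang and Gao state the same rate for their Muon variant, treating the matrix dimensions as constants. This raises a second question: **Can FedMuon-DA be tuned to match Fed-NSGDA-M uniformly in the dimension?**

### 1.1 Our Contributions

- We find the worst-case rate of optimally tuned Fed-NSGDA-M, in all parameters at once, up to a factor $O(\log^2T)$. The lower bound covers all constant global step sizes, local step sizes and momentum parameters.
- With enough clients the method needs $\Theta(\kappa^3L\Delta\sigma/\epsilon^3)$ rounds for small $\epsilon$, with no logarithmic gap and for every $s$. Thus the exponent $3s/(2(s-1))$ can be lowered to $3$ and no further.
- We answer the second question negatively: FedMuon-DA needs $\tilde\Omega(\sqrt r)$ times as many rounds.
- The proofs use two reductions. One makes the primal iterate record the history of the run, so that an ordinary stochastic oracle can act adaptively. The other turns any bounded smooth function into a PL problem whose maximizer is visible only from near-stationary points of that function.

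## 2 Related Work

### 2.1 Heavy-Tailed Noises

For smooth minimization the optimal sample complexity is $\epsilon^{-(3s-2)/(s-1)}$ (Zhang et al., 2020). Normalized methods, analyzed with momentum by Cutkosky and Mehta (2020), attain it (Liu and Zhou, 2025; Hübler et al., 2025). For nonconvex–strongly concave problems on one machine, Zhu et al. (2026) obtain $(\kappa/\epsilon)^{(3s-2)/(s-1)}$ with a single loop, and a lower bound proportional to $\kappa^{1/3}$.

We borrow three ideas. Hiding a gradient behind a rare event comes from Arjevani et al. (2023). Karimireddy et al. (2019) showed that skewed noise can reverse a sign step. Schliserman et al. (2024) store data in spare coordinates of the iterate to prove generalization lower bounds.

### 2.2 Muon

Muon (Jordan et al., 2024) replaces the momentum by its polar factor. Takezawa et al. (2025) show that applying it locally is biased under heterogeneity. H. Zhang et al. (2026) give a noisy quadratic on which orthogonalizing before averaging contracts at a rate independent of $N$. These examples identify the bias, but do not determine its cost after momentum and step sizes are optimized. Tao et al. (2026) prove single-machine lower bounds for sign descent with momentum, using, as we do, a different instance for each range of hyperparameters.

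### 2.3 Federated Minimax Optimization

Pan and Li (2026) prove the deterministic oracle bound $\Omega(\kappa L\Delta/\epsilon^2)$ for nonconvex–PL problems. Zhou (2026) and S. Zhang et al. (2026) prove $\Omega(\kappa L\Delta\sigma^2/\epsilon^4)$ under strong concavity and finite variance.

The closest work is Ha (2026), who shows that plain stochastic descent-ascent on nonconvex–PL problems has complexity $\Theta(\kappa^2L\Delta/\epsilon^2+\kappa^4L\Delta\sigma^2/\epsilon^4)$. His instances also put noise in fresh coordinates, and they use a quadratic coupling similar to our Lemma A.4. He allows decreasing step sizes, which we do not. His result does not cover normalization, momentum, heavy tails or multiple clients. In federated minimization, the analogous results are the sharp bounds for FedAvg of Glasgow et al. (2022).

## 3 Algorithm

### 3.1 Assumptions

The first three assumptions are those of Zhang and Gao. The fourth names the initial gaps that appear in their analysis. Let $\Phi(x)=\max_yf(x,y)$.

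**Assumption 3.1 (Smoothness).** Every $\nabla f^{(n)}$ is $L$-Lipschitz.

**Assumption 3.2 (PL condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ everywhere.

**Assumption 3.3 (Heavy-tailed noises).** Each query uses an independent sample. Sample gradients are unbiased, and $\mathbb E\|\nabla f^{(n)}(x,y;\xi)-\nabla f^{(n)}(x,y)\|^s\le\sigma^s$, where $s\in(1,2]$ and $\sigma>0$.

**Assumption 3.4 (Initial gap).** $(\Phi(x_0)-\inf\Phi)+(\Phi(x_0)-f(x_0,y_0))\le\Delta$.

An instance of any finite dimension that satisfies these assumptions is *admissible*.

**Notation.** Let $\kappa=L/\mu$, $q=s/(s-1)\ge2$ and $\Lambda=\log(4T)$. Write $\mathsf N(a)=a/\|a\|$, with $\mathsf N(0)=0$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.2 Fed-NSGDA-M

In round $t$, client $n$ starts from $(x_t,y_t)$. For $i=0,\dots,p-1$ it queries a sample gradient at $(x^{(n)}_{t,i},y^{(n)}_{t,i})$, whose $y$-part we call $G^{(n)}_{t,i}$. The dual updates are
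$$v^{(n)}_{t,i}=(1-\beta_y)v_{t-1}+\beta_y\big(G^{(n)}_{t,i}+g_{t-1}-g^{(n)}_{t-1}\big),\qquad y^{(n)}_{t,i+1}=y^{(n)}_{t,i}+\eta_y\mathsf N(v^{(n)}_{t,i}),$$
$$g^{(n)}_t=\frac1p\sum_iG^{(n)}_{t,i},\qquad g_t=\frac1N\sum_ng^{(n)}_t,$$
$$v_t=(1-\beta_y)v_{t-1}+\beta_yg_t,\qquad y_{t+1}=y_t+\frac{\gamma_y}{Np}\sum_{n,i}\mathsf N(v^{(n)}_{t,i}).$$
The primal variable descends by the same rule, with momentum $u$ and parameters $\gamma_x,\eta_x,\beta_x$. The original pseudocode leaves the momenta and control variates at time $-1$ unspecified. We set them to zero.

A *tuning* is any choice of $\gamma_x,\gamma_y,\eta_x,\eta_y>0$ and $\beta_x,\beta_y\in(0,1]$. It may depend on $L,\mu,\Delta,\sigma,s,N,p,T$. Every dual query of round $t$ lies within distance $R=\eta_y(p-1)$ of $y_t$.

### 3.3 FedMuon-DA

Here the variables are matrices $X,Y$, and the assumptions use the Frobenius norm. The map $\mathsf N$ is replaced by the polar factor $U\mapsto PQ^\top$, where $U=P\Sigma Q^\top$ is the compact singular value decomposition.

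## 4 Convergence Analysis

We use the criterion of Zhang and Gao. The best guarantee available for it is
$$\mathcal E=\inf_{\text{tunings}}\ \sup_{\text{admissible instances}}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|.$$
Define
$$\delta_*(T)=\max\left\{\Big(\frac{L\Delta}T\Big)^{1/2},\ \Big(\frac{L\Delta\sigma}T\Big)^{1/3},\ \Big(\frac{L\Delta\sigma^q}{TNp}\Big)^{1/(q+2)}\right\},\qquad \varepsilon(T)=\min\big\{\sqrt{\kappa L\Delta},\ \kappa\delta_*(T)\big\}.$$
From now on, assume that $N\ge3$ or $p=1$, and that $\kappa\ge\kappa_0$ for a sufficiently large universal constant $\kappa_0$.

### 4.1 Convergence Rate of Fed-NSGDA-M

**Theorem 1.** *For every $T\ge1$,*
$$c\,\varepsilon(T)/\Lambda^2\le\mathcal E\le C\varepsilon(T).$$
*If $Np\ge\Lambda(\sigma^2T/(L\Delta))^{1/3}$, then also*
$$\mathcal E\ge c\min\big\{\sqrt{\kappa L\Delta},\ \kappa(L\Delta\sigma/T)^{1/3}\big\}.$$

**Remark 4.1 (Convergence rate).** Since $1/(q+2)=(s-1)/(3s-2)$, tuning with knowledge of $s$ improves the exponent $(s-1)/(2s)$ when $s<2$. However, the error never falls below order $T^{-1/3}$. Theorem 1 of Zhang and Gao therefore needs a restriction on $Np$: for $s=2$ and $Np=T$ it would give $O(T^{-1/2})$. The last step of their proof drops a term $\kappa\beta\sigma$, which is justified only when $Np=O(T^{1/(2s-1)})$.

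**Remark 4.2 (Communication complexity).** Solving for $T$ at small $\epsilon$ gives the formula in the abstract. Its middle term is caused by local normalization. If the server instead steps along $\mathsf N(u_t)$ and $\mathsf N(v_t)$, the term $\beta\sigma$ in (3) below is absent. That variant needs no additional messages and only $O(\kappa^2L\Delta/\epsilon^2)$ rounds when $Np$ is large.

The $T^{-1/3}$ floor also holds for the best iterate, without the factor $\kappa$.

**Corollary 1.** *For every tuning, some admissible instance has*
$$\mathbb E\min_{t<T}\|\nabla\Phi(x_t)\|\ge c\min\{\sqrt{L\Delta},\delta_*(T)\}/\Lambda^2.$$

**Sketch of the Proof of Theorem 1.** The upper bound is the argument of Zhang and Gao with different parameters. The lower bound follows from two lemmas, stated for $L=1$. The first rules out large dual steps, and the second rules out small ones.

**Lemma 4.1.** *Let $0<\delta\le\sqrt{\Delta/\kappa}$. Suppose that $R\ge\delta$ or*
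$$\gamma_y\ge\delta\min\{1,\ \delta/\sigma,\ Np(\delta/\sigma)^q\}.\tag{1}$$
*Then on some admissible instance, with probability at least $1/2$, every $t<T$ satisfies*
$$\|\nabla\Phi(x_t)\|\ge c\kappa\delta/\Lambda^2\quad\text{and}\quad\|\nabla_yf(x_t,y_t)\|\ge c\delta/\Lambda^2.$$

**Lemma 4.2.** *If $R\le\sqrt{\Delta/\kappa}$, then some noiseless admissible instance has*
$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|\ge c\min\Big\{\sqrt{\kappa\Delta},\ \frac{\kappa\Delta}{\gamma_yT}\Big\}.$$

Most of the work is in Lemma 4.1. A dual gradient of size $\delta$ allows the maximizer to lie at distance $\kappa\delta$. The clients can then see a zero primal gradient although $\|\nabla\Phi\|\asymp\kappa\delta$. We keep the dual iterate in this state for all $T$ rounds, in one of four ways:

- With long steps, the method enters a deterministic cycle (Lemma A.5).
- With many samples per round, skewed noise steers the iterate around a circle, and the gradients met on the way cancel the momentum (Lemma A.6).
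- With few samples and a short memory, the rare samples that carry the true gradient are forgotten (Lemma A.7).
- With few samples and a long memory, rare kicks keep the iterate moving too fast to follow the gradient (Lemma A.8).

### 4.2 Convergence Rate of FedMuon-DA

Let $\mathcal E_r$ be defined like $\mathcal E$ for FedMuon-DA, where $Y$ has $r$ columns and the numbers of rows are unrestricted.

**Theorem 2.** *For every $T,r\ge1$, we have $\mathcal E_r\ge c\,\varepsilon(T/\sqrt r)/\Lambda^2$.*

**Remark 4.3 (Dimension).** The length of a Muon step ranges from $\gamma_y$ to $\gamma_y\sqrt r$, depending on the rank of the momentum. The tuning must be fixed before that rank is known. We apply Lemma 4.1 at rank $r$ and Lemma 4.2 at rank one. The theorem concerns Frobenius-norm assumptions and says nothing about assumptions in other norms.

## 5 Conclusion

We determined the best worst-case rate of Fed-NSGDA-M up to logarithms, located the end of its linear speedup, and separated it from FedMuon-DA. The lower bounds concern these two methods with constant hyperparameters and zero initial buffers. They are not oracle lower bounds. Our proofs do not cover time-varying schedules, the sharp power of $\kappa$ for the best iterate, or the sharp power of $r$.

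## A Appendix: Normalized Update

Dividing the losses by $L$ does not change the iterates, so we take $L=1$. Write $\gamma=\gamma_y$, $\beta=\beta_y$, $\theta=1-\beta$ and $m_t=v_t/\beta$. Then
$$m_t=\theta m_{t-1}+g_t,\qquad a^{(n)}_{t,i}=\theta m_{t-1}+G^{(n)}_{t,i}+g_{t-1}-g^{(n)}_{t-1},\qquad y_{t+1}=y_t+\frac\gamma{Np}\sum_{n,i}\mathsf N(a^{(n)}_{t,i}).\tag{2}$$
We call the vectors $a^{(n)}_{t,i}$ the *directions* of round $t$. We write $\xi$ for the dual noise of one query, and $\bar\xi_t$ for its average over round $t$. Fix a smooth even function $\alpha:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

**Lemma A.1 (Upper bound).** $\mathcal E\le C\varepsilon(T)$.

*Proof.* We use three published facts.

- $\nabla\Phi$ is $2\kappa$-Lipschitz, and it equals $\nabla_xf$ at any maximizer (Nouiehed et al., 2019).
- The distance from $y$ to the maximizers is at most $\|\nabla_yf\|/\mu$ (Karimi et al., 2016). Hence $\|\nabla\Phi-\nabla_xf\|\le\kappa\|\nabla_yf\|$.
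- Martingale differences satisfy $\mathbb E\|\sum_jd_j\|\le2\sqrt2(\sum_j\mathbb E\|d_j\|^s)^{1/s}$ (Liu and Zhou, 2025).

By smoothness, $\|\nabla\Phi(x_0)\|\le2\sqrt{\kappa\Delta}$ and $\|\nabla_yf(x_0,y_0)\|\le\sqrt{2\Delta}$. Letting $\gamma_x\to0$ gives $\mathcal E\le2\sqrt{\kappa\Delta}$. So we may assume $\delta:=\delta_*(T)\le\sqrt{\Delta/\kappa}$. Choose
$$\gamma=\frac\Delta{T\delta},\qquad\gamma_x=\frac\gamma{3\kappa},\qquad\beta_x=\beta=\frac\Delta{T\delta^2}\le1,\qquad\eta_x=\eta_y=\frac\gamma p.$$

Let $V_t=2\Phi(x_t)-f(x_t,y_t)-\inf\Phi\ge0$. Let $e^y_t$ be the average over $n,i$ of $\|v^{(n)}_{t,i}-\nabla_yf(x_t,y_t)\|$, and define $e^x_t$ likewise. The inequality $\langle b,\mathsf N(a)\rangle\ge\|b\|-2\|a-b\|$ gives
$$\langle2\nabla\Phi-\nabla_xf,\mathsf N(u)\rangle\ge\|\nabla\Phi\|-2\|u-\nabla_xf\|-3\kappa\|\nabla_yf\|.$$
The dual step cancels the last term, so smoothness yields
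$$V_{t+1}\le V_t-\gamma_x\|\nabla\Phi(x_t)\|+2\gamma_xe^x_t+2\gamma e^y_t+\gamma^2.$$
For round $0$ we use instead the initial gradient bounds and $\gamma\le\sqrt\Delta$. They give $V_1\le\Delta+C\gamma\sqrt\Delta+\gamma^2\le C\Delta$.

For $t\ge1$, the queries of rounds $t-1$ and $t$ lie within $C\gamma$ of each other. Therefore
$$v^{(n)}_{t,i}-v_t=\beta\big[(G^{(n)}_{t,i}-g^{(n)}_{t-1})-(g_t-g_{t-1})\big]$$
has expected norm at most $C\beta(\sigma+\gamma)$. Expanding $v_t=\beta\sum_{j\le t}\theta^jg_{t-j}$ and using $\sum_j(\beta\theta^j)^s\le\beta^{s-1}$ gives
$$\mathbb E\|v_t-\nabla_yf(x_t,y_t)\|\le\theta^{t+1}\|\nabla_yf(x_0,y_0)\|+C\gamma/\beta+C\sigma(\beta/(Np))^{1/q}.$$
The same bounds hold for $u$, with $\|\nabla_xf(x_0,y_0)\|\le C\kappa\sqrt\Delta$. Summing over $t$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|\le C\kappa\left[\frac\Delta{\gamma T}+\frac{\sqrt\Delta}{\beta T}+\frac\gamma\beta+\beta\sigma+\sigma\Big(\frac\beta{Np}\Big)^{1/q}\right].\tag{3}$$
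Each term in the bracket is at most $\delta$. ∎

**Traps and scaling.** We build the hard instances at unit scale. Let $C_0$ be a large universal constant and $k=\kappa/C_0^2$. By the choice of $\kappa_0$, we may take $k$ larger than any given constant.

A *unit instance* has $C_0$-Lipschitz client gradients, PL constant $1/(C_0k)$, initial gap at most $C_0k$, and $\|\nabla\Phi(x_0)\|\ge k/C_0$. It is a *trap* if, with probability at least $1/2$,
$$\nabla\Phi(x_t)=\nabla\Phi(x_0)\quad\text{and}\quad\|\nabla_yf(x_t,y_t)\|\ge1/C_0\qquad\text{for all }t<T.$$

To use a lemma *at scale* $\lambda\le\sqrt{\Delta/\kappa}$, apply it with all step sizes and $\sigma$ divided by $\lambda$. Then replace each sample loss by $\lambda^2f^{(n)}(\cdot/\lambda;\xi)/C_0$, and multiply the initial point by $\lambda$. The new instance is admissible, and under the original tuning its iterates are $\lambda$ times the old ones. A trap then gives $\|\nabla\Phi(x_t)\|\ge c\kappa\lambda$ and $\|\nabla_yf(x_t,y_t)\|\ge c\lambda$.

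The next lemma allows the noise to depend on the past. Suppose that each query draws one of at most three outcomes. The *history* of query $(t,n,i)$ consists of all outcomes of earlier rounds and the earlier outcomes of client $n$ in round $t$.

**Lemma A.2 (Recording the history).** *Suppose that the outcome probabilities and the dual noise values of each query are arbitrary functions of its history, with mean zero and $s$-th moment at most $\sigma_0^s>0$. After adding primal coordinates on which no $f^{(n)}$ depends, the same dual noise can be produced for $T$ rounds by sample losses satisfying Assumption 3.3 with $\sigma=C\sigma_0$. At the queried points, the original primal coordinates receive no noise.*

*Proof.* Add a block of $3TNp$ primal coordinates for each triple $(t,n,i)$, initially zero. At that query, put into this block a noise equal to the indicator vector of the history together with the new outcome. Multiply it by an independent fair sign and by a tiny positive number.

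All momenta and control variates vanish on the block before this query. The block of $x^{(n)}_{t,i+1}$ is therefore a nonzero multiple of the indicator vector. If $i=p-1$, the same holds for $x_{t+1}$. Consequently every reachable query point determines its own time and history: one reads the nonzero blocks with the latest index $(t,i)$.

Thus, for each client, the noise law is a function of the query point $\mathbf w$, and only finitely many points are reachable. Draw $\xi_{\mathbf w}$ from that law and set
$$f^{(n)}(\mathbf z;\xi)=f^{(n)}(\mathbf z)+\sum_{\mathbf w}\langle\xi_{\mathbf w},\mathbf z-\mathbf w\rangle\,\alpha(\|\mathbf z-\mathbf w\|/\epsilon_0),$$
with $\epsilon_0$ so small that the supports are disjoint. The gradient noise equals $\xi_{\mathbf w}$ at $\mathbf w$. It has mean zero everywhere, and norm at most $C\|\xi_{\mathbf w}\|$ on the corresponding support. ∎

In all our instances the original primal variable is a scalar that starts at $0$ and sees only zero gradients, so it stays at $0$ under every primal tuning. The added coordinates do not affect (2), because the two players are normalized separately. We use Lemma A.2 without further comment.

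**Lemma A.3 (Hiding the maximizer).** *Let $\psi:\mathbb R^d\to\mathbb R$ satisfy $|\psi|\le K_0$ and have a $K_0$-Lipschitz gradient, where $K_0\ge1$ is universal. Call $y$ safe if $\|\nabla\psi(y)\|\ge1$. There is a function $f(x,y,h)$, with scalar primal variable $x$ and dual variable $(y,h)$, that is a unit instance from every start $(0,y_0,0)$ and satisfies*
$$\nabla f(0,y,0)=(0,\nabla\psi(y),0)\qquad\text{for every safe }y.$$
*Hence a trap exists whenever recursion (2), run with all clients holding $\psi$, queries only safe points with probability at least $1/2$.*

*Proof.* Let $D(y)=\psi(y)-\min_{y'}\{\psi(y')+K_0\|y'-y\|^2\}$. The quadratic upper and lower bounds on $\psi$ give
$$\frac{\|\nabla\psi\|^2}{6K_0}\le D\le\frac{\|\nabla\psi\|^2}{2K_0}.$$
The minimizer $\pi(y)$ is $2$-Lipschitz, $\nabla D=\nabla\psi-\nabla\psi\circ\pi$, and $\|\nabla\psi\|\le2K_0$. So $\omega=1-\alpha(12K_0D)$ has a bounded Lipschitz gradient, with constants independent of $d$. It equals $1$ at safe points and $0$ where $\|\nabla\psi\|\le1/3$.

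Choose a smooth $P$ supported in $[-1,1]$ with $P(0)=0$, $P'(0)=1$, $|P'|\le1$ and $\sup|P|\cdot\sup\|\nabla\omega\|\le1/6$. The last condition is met by a rescaling $\epsilon_1P(h/\epsilon_1)$ with a small constant $\epsilon_1$. Put $H=16K_0\sup|\alpha'|$ and
$$f(x,y,h)=(1+x)h-\frac{h^2}{2k}+\alpha(16x)\big[\alpha(h/H)\psi(y)-\omega(y)P(h)\big].$$
Smoothness and the gradient identity follow by differentiation.

The last term is bounded. It vanishes, together with its gradient, outside $\mathcal B=\{|x|<1/8,\ |h|<2H\}$. For large $k$ the maximum is therefore attained at $h=k(1+x)$, and $\Phi(x)=k(1+x)^2/2$. Thus $\Phi'(0)=k$, the initial gap is at most $2k$, and the PL inequality holds outside $\mathcal B$ with constant $1/k$.

Inside $\mathcal B$, for large $k$, we have $\Phi-f\le k$ and
$$\partial_hf\ge\tfrac34-\alpha(16x)\omega(y)|P'(h)|.$$
If the subtracted product is at most $1/2$, then $\partial_hf\ge1/4$. Otherwise $\alpha(16x)>1/2$, $|h|\le1$ and $\|\nabla\psi(y)\|>1/3$, so $\|\nabla_yf\|\ge\frac12(\frac13-\frac16)=\frac1{12}$. In both cases the PL inequality holds with constant $1/(288k)$. ∎

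**Lemma A.4 (A ramp).** *The function*
$$F(x,h,h')=h+xh'-\frac1{2k}\Big[h^2+h'^2+(h-h'-k/2)_+^2\Big],$$
*with dual variable $(h,h')$ and started at the origin, is a unit instance. For $h\le k/2$ it satisfies $\nabla F(0,h,0)=(0,1-h/k,0)$.*

*Proof.* The gradient identity is immediate. The function is smooth and $1/k$-strongly concave in $(h,h')$. Also $\Phi\ge F(x,0,0)=0$ and $\Phi(0)\le k/2$, so the initial gap is at most $k$. At $x=0$ the maximizer is $(5k/6,k/6)$, so $\Phi'(0)=k/6$. ∎

**Lemma A.5 (Long steps).** *If $R\ge1/4$ or $\gamma\ge1$, there is a noiseless trap.*

*Proof.* First let $R\ge1/4$. Then $p\ge2$, so $N\ge3$. Take unit vectors $\tau_1,\tau_2,\tau_3\in\mathbb R^2$ at angles of $120^\circ$, and let $(A_1,A_2,A_3)=(2,1,1)$. Let $Q_j(y)=\|y\|^2\phi_j(y/\|y\|)$, where $\phi_j$ is smooth on the circle, equals $(3\mp A_j)/R+1/(6k)$ near $\pm\tau_j$, and vanishes near $\pm\tau_l$ for $l\ne j$. These functions can be chosen with $C$-Lipschitz gradients. With indices modulo $3$, set
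$$F_j=A_j\langle\tau_j,y\rangle+\tfrac23x\langle\tau_j^\perp,\tau_1\rangle\langle\tau_j^\perp,y\rangle-\frac{\|y\|^2}{6k}+Q_j(y)-Q_{j+1}(y).$$
Give each $F_j$ to $\lfloor N/3\rfloor$ clients, and give the zero function to the rest. Since
$$\sum_jF_j=(1+x)\langle\tau_1,y\rangle-\frac{\|y\|^2}{2k}$$
and $\lfloor N/3\rfloor/N\ge1/5$, this is a unit instance when started at the origin.

At $x=0$ and $y=\pm w\tau_j$ with $w\ge0$, we have
$$\partial_xF_j=0,\qquad\nabla_yF_j=\big[A_j\pm2w(3\mp A_j)/R\big]\tau_j.$$
The average of this gradient over $w=0,\eta_y,\dots,(p-1)\eta_y$ is $\pm3\tau_j$.

In round $0$, a client holding $F_j$ walks along $+\tau_j$. In the next round its control variate adds $-3\tau_j$. Because $A_j<3$, it then walks along $-\tau_j$ for the whole round. The following correction is $+3\tau_j$, and the pattern repeats. Since $\sum_j\tau_j=0$, induction gives $g_t=m_t=y_t=0$ for all $t$. This is a trap.

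Now let $R<1/4$ and $\gamma\ge1$. Take $\psi(y)=b(y)-b(y-\gamma)$ on $\mathbb R$, where $b(y)=y\alpha(4y)$, and let $y_0=0$. All queries have gradient $+1$ when $y_t=0$, and gradient $-1$ when $y_t=\gamma$. Every direction equals $m_t$. Since $\theta<1$, the value $m_t$ alternates between $(0,1]$ and $[-1,0)$, and $y_t$ alternates between $0$ and $\gamma$. Lemma A.3 applies. ∎

In the next three lemmas, $c_1\le1$ is a sufficiently small universal constant and $C_1\ge1$ is a sufficiently large one.

**Lemma A.6 (Steering).** *If $\gamma,R\le c_1$, $\sigma\gamma\ge C_1$ and $Np\gamma\ge C_1\Lambda$, there is a trap.*

*Proof.* Take $\psi(y)=-\frac12\|y\|^2\alpha(\|y\|/3)$ on $\mathbb R^2$. Points with $1\le\|y\|\le3$ are safe and have gradient $-y$. We make $y_t$ follow a target $o_t$ on the circle of radius $2$, starting from $y_0=o_0$.

*The target.* Divide the rounds into epochs of length $W=\lceil6400/\gamma\rceil$. In the epoch starting at $t_0$, let $e$ be a unit vector with $m_{t_0-1}=\|m_{t_0-1}\|e$. The target moves along the circle toward $2e$ at speed $\gamma/10$ and then stays there. It arrives within $W/100$ rounds.

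*The noise.* Rounds $t\equiv2\pmod3$ have no noise. In the other rounds, let $\nu_t=9W\cdot77^{\,t\bmod3}$, and let $d_t$ be a unit vector pointing from $y_t$ to $o_t$ (arbitrary if they coincide). Let $\bar a$ be the value that the current direction would have without its own noise. If $\|\bar a\|\le\nu_t$, set
$$\xi=\begin{cases}\nu_td_t-\bar a&\text{with probability }19/20,\\-19(\nu_td_t-\bar a)&\text{with probability }1/20.\end{cases}$$
Otherwise set $\xi=0$. This noise has mean zero and norm at most $38\nu_t\le C/\gamma$. Its first outcome makes the normalized direction exactly $d_t$. The amplitude has to grow between rounds because the control variates feed the previous noise back.

*A good event.* We require two things. In every round, at most a tenth of the queries draw the second outcome. For every round $t$, in an epoch starting at $t_0$,
$$\Big\|\sum_{\tau=t_0}^t\theta^{t-\tau}\bar\xi_\tau\Big\|\le W/5.$$
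This sum has at most $WNp$ martingale increments, each of norm at most $CW/(Np)$. By the Azuma–Hoeffding inequality, the two requirements fail with total probability at most $Te^{-cNp}+4Te^{-cNp/W}\le1/2$.

On the good event we prove by induction that
$$\|y_t-o_t\|\le2.4\gamma,\qquad\|m_t\|\le8W,$$
and that $\|m_t\|\le4W$ at the end of each epoch. The first bound puts all queries within $1/5$ of the target, so they are safe.

*Position.* The induction hypothesis gives $\|\bar a\|\le8W+9\le\nu_t$ when $t\equiv0$. It gives $\|\bar a\|\le9W+76\nu_{t-1}\le\nu_t$ when $t\equiv1$. In these rounds, therefore, $\|y_{t+1}-y_t-\gamma d_t\|\le0.2\gamma$.

So $D_t=\|y_t-o_t\|$ satisfies $D_{t+1}\le|D_t-\gamma|+0.3\gamma$ in noisy rounds, and $D_{t+1}\le D_t+1.1\gamma$ in noiseless ones. Starting from $2.4\gamma$, the successive bounds over three rounds are $1.7\gamma$, $1.3\gamma$ and $2.4\gamma$.

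*Momentum.* Within an epoch, $\|m_t\|\le4W+3W+W/5\le8W$. Let $\Theta=\sum_{j<W}\theta^j$, so that $W\theta^W\le\Theta\le W$. The first $W/100$ rounds carry total weight at most $\Theta/100$. At the end of the epoch we thus have
$$\big\|m_t-(\theta^W\|m_{t_0-1}\|-2\Theta)e\big\|\le\frac\Theta5+\frac{4\Theta}{100}+\frac W5.$$
Since $0\le\theta^W\|m_{t_0-1}\|\le4\Theta$, it follows that $\|m_t\|\le2\Theta+W/2\le4W$. Lemma A.3 completes the proof. ∎

**Lemma A.7 (Short memory).** *If $R\le1$, $\beta\ge C_1\Lambda\gamma$ and $\sigma\ge C_1(Np/\gamma)^{1/q}$, there is a trap.*

*Proof.* All clients hold the ramp $F$. Let $\beta_0=C_1\Lambda\gamma\le\beta$ and $\rho=\beta_0/(100Np)$. Let $\varsigma_t=1$ if $h_t\ge0$, and $\varsigma_t=-1$ otherwise. Each query is independently a *spike* with probability $\rho$. At queries with $|h|\le2$, the sampled $h$-derivative is
$$-\varsigma_t+\mathbf 1_{\text{spike}}\,\frac{1-h/k+\varsigma_t}\rho.$$
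There is no other noise. This oracle is unbiased, and its noise level is at most $6\rho^{-1/q}\le60(Np/\gamma)^{1/q}$.

It suffices to show that $|h_t|\le1$ for all $t$, and we argue up to the first violation. If $S_t$ is the number of spikes in round $t$, then
$$|m_t-\theta m_{t-1}+\varsigma_t|\le300S_t/\beta_0.$$
The number $S$ of spikes in $w$ consecutive rounds satisfies $\mathbb Ee^S\le e^{\beta_0w/50}$. A union bound over at most $T^2$ intervals shows that, with probability at least $1/2$, every interval has
$$S\le\beta_0w/50+2\Lambda.\tag{4}$$
Summation by parts then gives $\sum_j(1-\beta_0)^jS_{t-j}\le1/50+2\Lambda$. Hence $|m_t|\le C\Lambda/\beta_0$.

Consider the first $w$ rounds of a maximal run with $\varsigma_t=1$, and let $S$ be their number of spikes. The run starts at a point $h\le\gamma$. Use the potential
$$\varphi(m)=\beta_0^{-1}\log(1+\beta_0m_+),$$
which is at most $C\Lambda/\beta_0$ at the start of the run. In any round of the run, $\varphi$ rises by at most $S_t\log(301)/\beta_0\le6S_t/\beta_0$. In a round with $S_t=0$ and $m_t\ge0$, we have
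$$1+\beta_0m_t\le(1-\beta_0)(1+\beta_0m_{t-1}),$$
so $\varphi$ falls by at least $1$. There are thus at most $(C\Lambda+6S)/\beta_0$ such rounds.

At most $2S+1$ further rounds contain or follow a spike. By (4), these two kinds of rounds number at most $C\Lambda/\beta_0+w/6$ in total. In every other round the control variates cancel and all directions equal $m_t<0$, so $h$ decreases by $\gamma$.

After the $w$ rounds we therefore have $h\le\gamma+C\Lambda\gamma/\beta_0\le1$, provided $C_1$ is large. Runs with $\varsigma_t=-1$ are symmetric. ∎

**Lemma A.8 (Long memory).** *If $\Lambda\gamma\le c_1$, $R\le c_1$, $\beta\le c_1\gamma$ and $\sigma\ge C_1\Lambda(Np/\gamma)^{1/q}$, there is a trap.*

*Proof.* *The function.* We use coordinates $z_0,\dots,z_T$, with unit vectors $e_0,\dots,e_T$. We also use one coordinate $b_{j,l}$ for each *cell* $(j,l)$, where $0\le j\le T$ and $l$ is an integer with $3\le|l|\le T+25$. Put
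$$\psi=2\sum_{j,l}\chi_{j,l}(z)\sin b_{j,l},\qquad\chi_{j,l}(z)=\alpha(z_j-l)\,\alpha\big(\|(z_{j+1},\dots,z_T)\|/3\big).$$
On the support of $\chi_{j,l}$ we have $|z_j|\ge1$ and $\|(z_{j+1},\dots,z_T)\|\le6$. So each point lies in at most $37\cdot5$ supports, and $\psi$ meets the hypotheses of Lemma A.3.

Start with $z_0=20$ and all other coordinates zero. A cell is *active* in a round if $\chi_{j,l}>0$ at one of that round's queries. Inactive cells contribute nothing to the gradients.

*The noise.* Let $W=\lceil40/\gamma\rceil$ and $B=K/\gamma$, where $K$ is a large universal constant. Then $\theta^{3W}\ge1/2$. We define epochs, starting at rounds $t_0=0\le t_1<t_2<\cdots$, and numbers $M_t$. Set $M_t=B$ for $t<t_1$.

Every round of epoch $0$ is an *attempt*. In epoch $j\ge1$, the attempts are the rounds $t>t_j+W$ with $M_{t-1}\ge B$. In an attempt, each query independently receives a spike $\pm100NpM_{t-1}e_{j+1}$. Each sign has probability $r_t/(2Np)$, where
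$$r_t=800\Lambda\gamma(B/M_{t-1})^2\le1.$$
There is no other noise.

The attempt *fails* if $\bar\xi_t=0$. Otherwise this round becomes the first round $t_{j+1}$ of the next epoch. We then define $M_t\ge100M_{t-1}$ and a sign $\varsigma_{j+1}$ by $\bar\xi_t=\varsigma_{j+1}M_te_{j+1}$. In all other rounds after $t_1$, set $M_t=\theta M_{t-1}$.

Since $s\le2$ and $M_{t-1}\ge B$ in an attempt,
$$\mathbb E\|\xi\|^s\le800\Lambda(100K)^s(Np/\gamma)^{s-1},$$
which the assumption on $\sigma$ allows.

*A good event.* An attempt that contains a spike succeeds with probability at least $1/2$. So every attempt succeeds with probability at least $r_t/4$. With probability at least $1-2Te^{-2\Lambda}\ge1/2$, every epoch therefore has at most $3\Lambda$ failed attempts containing spikes, and its failed attempts have $\sum r_t\le8\Lambda$. The latter bound reads
$$\sum_{\text{failed attempts}}(B/M_{t-1})^2\le\frac1{100\gamma}.\tag{5}$$

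Work on this event. Epoch $0$ lasts at most $1/(100\gamma)$ rounds. Also $M_t\ge B$ always. Otherwise the last $W$ rounds up to the first violation would be failed attempts with $M_{t-1}\le2B$, contradicting (5).

We claim that throughout each epoch $j\ge1$,
$$\|m_t-\varsigma_jM_te_j\|\le M_t/10.\tag{6}$$
Assume (6) before round $t$. Steps 1 and 2 then hold through round $t$, and Step 3 proves (6) at $t$.

*Step 1: motion of $z$.* Call a round *irregular* if it contains or follows a spike. An epoch has at most $6\Lambda+2$ irregular rounds, and they move the iterate by at most $1/100$ in total. In a regular round $\tau$ of epoch $j\ge1$, every direction is within $C$ of $\theta m_{\tau-1}$. It is therefore within $M_\tau/8$ of $\varsigma_jM_\tau e_j$. Two bounds follow:

- Over any $w$ consecutive rounds of the epoch, $\varsigma_jz_j$ increases by at least $\gamma w/2-1/50$.
- Over the first $W$ rounds of the epoch, $z_{j-1}$ changes by at most $\gamma W/7+1/100\le6$.

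Next, $\partial\psi/\partial z_{j'}=0$ wherever $z_{j'}=0$, so a coordinate $z_{j'}$ stays zero until it receives noise. During the attempts of epoch $j\ge1$ we have $|z_j|\ge19$, so $\psi$ does not depend on $z_{j+1}$ as long as $|z_{j+1}|<1$. Failed attempts add no noise to $m$. Hence $z_{j+1}$ moves only in irregular rounds, and the server iterate has $|z_{j+1}|\le1/100$ until epoch $j+1$ begins. The same bound holds in epoch $0$, because that epoch is short.

By induction on $j$, the queries of epoch $j\ge1$ have $|z_{j-1}|\ge13$ during its first $W$ rounds and $|z_j|\ge19$ afterwards.

It follows that every query has a cell with $\chi=1$. During the first $W$ rounds of epoch $j\ge1$, use a cell $(j-1,l)$ if $|z_j|\le3$, and a cell $(j,l)$ otherwise. At all other times, use a cell $(j,l)$.

*Step 2: each cell is active only within $2W$ consecutive rounds.* By Step 1, cell $(j,l)$ is inactive before round $t_j$ and from round $t_{j+1}+W$ on. Let $t^*$ be its first active round. If $t_{j+1}\le t^*+W$, which includes the case $j=0$, we are done. Otherwise, from round $t^*+W$ to round $t_{j+1}+W$, the value $\varsigma_jz_j$ exceeds its value at $t^*$ by at least $13$. The cell is then inactive.

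Before $t^*$, the coordinate $b_{j,l}$ vanishes in all iterates and buffers. During the next $2W$ rounds, this coordinate of any direction is at most $4W+6$ in absolute value. The steps leading to any query in that period have total length at most $2W\gamma+R\le83$. Consequently,
$$\text{steps whose directions have norm at least }A\text{ contribute at most }CW/A\text{ to }|b_{j,l}|\text{ while the cell is active.}\tag{7}$$

In a round $\tau\ge t_j+2$ of epoch $j\ge1$, the current and previous noise are parallel to $e_{j+1}$. So the $e_j$-component shows that all directions have norm at least $7M_\tau/8$. For $\tau\ge t_j+3W$, (7) gives $|b|\le CW/M_\tau$ for every active cell. At the queries of such a round,
$$\|\nabla_z\psi\|\le CW/M_\tau.\tag{8}$$

*Step 3: proof of (6).* Let $\Gamma_\tau$ be the average true gradient in round $\tau$. By (2),
$$\frac{m_t}{M_t}-\varsigma_je_j=\frac{\theta m_{t_j-1}}{M_{t_j}}+\sum_{\tau=t_j}^t\frac{\Gamma_\tau}{M_\tau}.$$
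The first term has norm at most $0.011$. For $j=1$ this uses $\|m_{t_1-1}\|\le C/\gamma\le B$. The first $3W$ summands contribute at most $CW/B\le C/K$.

The remaining rounds are failed attempts, so (5) gives $W\sum M_\tau^{-2}\le C/K^2$ over them. By (8), their $z$-components contribute at most $C/K^2$. Each $b$-coordinate of $\Gamma_\tau$ is nonzero in at most $2W$ rounds. By Cauchy–Schwarz, the $b$-components therefore contribute a vector of squared norm at most
$$2W\sum_\tau\|\Gamma_\tau\|^2/M_\tau^2\le C/K^2.$$
These constants $C$ do not depend on $K$. For large $K$ the total is below $1/10$, which proves (6).

*Step 4: all queries are safe.* From round $t_1+2$ on, every direction has norm at least $B/2$. Step 2 shows this except in rounds $t_j$ and $t_j+1$ with $j\ge2$. In those rounds the $e_{j-1}$-component has size at least $0.9\theta^2M_{t_j-1}-C\ge B/2$.

The earlier rounds displace any query by at most $1/2$. By (7), every active cell has $|b|\le1/2+C/K\le1$. The cell with $\chi=1$ now gives $\|\nabla\psi\|\ge2\cos1>1$. Lemma A.3 applies. ∎

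### A.1 Proof of Theorem 1

*Proof of Lemma 4.1.* Put
$$\lambda_1=\frac\delta{C_1},\qquad\lambda_2=\frac{c_1\lambda_1}{C_1\Lambda},\qquad\lambda_3=\frac{c_1\lambda_2}\Lambda.$$
All three are at least $c\delta/\Lambda^2$, so a trap at any of these scales suffices.

If $\max\{\gamma,R\}\ge\lambda_3$, use Lemma A.5 at scale $\lambda_3$. Otherwise $\gamma,R<\lambda_3\le\delta$, and (1) gives at least one of
$$\text{(a)}\quad\sigma\gamma\ge\delta^2,\qquad\qquad\text{(b)}\quad\sigma\ge\delta(Np\delta/\gamma)^{1/q}.$$

If (a) holds and $Np\gamma\ge\delta$, use Lemma A.6 at scale $\lambda_2$. If (a) holds and $Np\gamma<\delta$, then (b) also holds, because $q\ge2$ gives
$$\delta(Np\delta/\gamma)^{1/q}\le\delta(\delta/\gamma)^{2/q}\le\delta^2/\gamma\le\sigma.$$

Finally suppose (b). If $\beta\le c_1\gamma/\lambda_2$, use Lemma A.8 at scale $\lambda_2$. Otherwise $\beta>C_1\Lambda\gamma/\lambda_1$, and Lemma A.7 applies at scale $\lambda_1$. ∎

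*Proof of Lemma 4.2.* Give all clients the ramp at scale $\lambda=\sqrt{\Delta/\kappa}$. In unit coordinates, the queries of round $t$ have $|h|\le t\gamma/\lambda+1$. So $x_t=0$ for all $t\le k\lambda/(4\gamma)$. At these times $|\Phi'(x_t)|\ge c\kappa\lambda$. The average over $T$ rounds is thus at least $c\kappa\lambda\min\{1,\kappa\lambda/(\gamma T)\}$, which is the claim. ∎

*Proof of Theorem 1.* The upper bound is Lemma A.1. For the lower bound, fix a tuning and let $\delta=\varepsilon(T)/\kappa$.

If $R<\delta$ and $\gamma\le\Delta/(T\delta)$, Lemma 4.2 gives error at least $c\kappa\delta$. Otherwise Lemma 4.1 applies, because $\delta\le\delta_*(T)$ is equivalent to
$$\frac\Delta{T\delta}\ge\delta\min\{1,\ \delta/\sigma,\ Np(\delta/\sigma)^q\}.\tag{9}$$
This proves the first assertion.

For the second, let $\delta=\min\{\sqrt{\Delta/\kappa},(\Delta\sigma/T)^{1/3}\}$ and $\lambda=\delta/C_1$. If $\max\{\gamma,R\}\ge c_1\lambda$, use Lemma A.5 at scale $c_1\lambda$. If this fails and $\gamma\le\Delta/(T\delta)$, use Lemma 4.2. In the remaining case $\sigma\gamma\ge\delta^2$, and the hypothesis on $Np$ gives $Np\gamma\ge\Lambda\delta$. Lemma A.6 then applies at scale $\lambda$. Each case gives error at least $c\kappa\delta$. ∎

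*Proof of Corollary 1.* Let $\delta=\min\{\delta_*(T),\sqrt{\Delta/\kappa_0}\}$. If $\gamma_x\le\Delta/(T\delta)$, take $f=\delta^2x^2/(4\Delta)$ and $x_0=2\Delta/\delta$. Then $x_t\ge\Delta/\delta$, so $\Phi'(x_t)\ge\delta/2$ for all $t<T$.

Otherwise, by (9), the primal tuning satisfies (1). Take the instance of Lemma 4.1 for this tuning, with condition number $\kappa_0$. Fix its scalar primal coordinate at $0$, negate the losses, and exchange the players. The new primal objective is $-f(0,\cdot)$, whose initial gap is at most $\Delta$. The new dual variable consists of the recording coordinates, or of one dummy coordinate if there are none. The objective does not depend on it, so Assumption 3.2 holds. The second inequality of Lemma 4.1 gives the claim. ∎

## B Appendix: Muon Update

**Lemma B.1.** *For $1\le j\le r$, FedMuon-DA can simulate Fed-NSGDA-M on any admissible vector instance, with $\gamma_y$ and $\eta_y$ multiplied by $\sqrt j$. The matrix instance is admissible and has the same values of $\|\nabla\Phi\|$ along the run.*

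*Proof.* For $y\in\mathbb R^d$, let $Jy$ be the matrix $j^{-1/2}I_j\otimes y$, padded with zeros to size $rd\times r$. The map $J$ is a linear isometry for the Frobenius norm. Let $x(X)$ be the first column of $X$. Use the sample losses $f^{(n)}(x(X),J^*Y;\xi)$, started from $x(X_0)=x_0$ and $Y_0=Jy_0$. All four assumptions are preserved.

Every primal momentum is supported on the first column, so its polar factor is its normalization. Every dual momentum has the form $Jv$. For $v\ne0$ its $j$ nonzero singular values are equal, so its polar factor is $\sqrt j\,J\mathsf N(v)$. Hence $(x(X_t),J^*Y_t)$ follows the stated vector recursion. ∎

### B.1 Proof of Theorem 2

Fix a tuning and let $\delta=\varepsilon(T/\sqrt r)/\kappa$. If $R<\delta$ and $\gamma\le\Delta/(T\delta)$, combine Lemma 4.2 with Lemma B.1 for $j=1$. The error is at least $c\kappa\delta$.

Otherwise $\sqrt rR\ge\delta$ or $\sqrt r\gamma\ge\Delta/((T/\sqrt r)\delta)$. By (9) with $T/\sqrt r$ in place of $T$, the tuning with dual steps multiplied by $\sqrt r$ satisfies the hypothesis of Lemma 4.1. Combining that lemma with Lemma B.1 for $j=r$ gives error at least $c\kappa\delta/\Lambda^2$. ∎
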